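# Optimal Error Floors in Regularized Graphon Mean Field Games with Aggregate-dependent Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Wang and Yu (2024) state last-iterate rates for mirror descent in entropy-regularized graphon mean field games (GMFG) with monotone costs. Their model lets the transitions depend on the population aggregate. We determine how small their KL metric can be made in this model, with finite state and action spaces.

Let the horizon be $H\ge6$ and the regularization be $\lambda\le\min\{1,1/\log|\mathcal A|\}$. Let the transitions be $\varepsilon$-Lipschitz in the aggregate, with $\varepsilon\le10^{-3}\lambda/H^2$. For continuous costs in $[0,1]$, the minimax error tends to $\Theta(\varepsilon^2H^4/\lambda^2)$ as the number of rounds grows. The lower bound holds on games with a unique equilibrium, against every randomized learner that knows the costs and transitions, observes all aggregates exactly, and lacks only the graphon. Full-information mirror descent attains this floor, up to a constant, at rate $O(1/t)$.

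Both bounds extend to general moduli of continuity. For $L$-Lipschitz costs, the floor appears at $L\asymp\lambda/(\varepsilon H^2)$ in monotone games and at $L\asymp\lambda/(\varepsilon^2H^3)$ in congestion games.

## 1 Introduction

A large population acts on its members in two ways. It changes what they pay, as when a crowded market lowers profits. It also changes how they move, as when infected neighbors raise the chance of infection. Graphon mean field games describe both effects through an aggregate, the network-weighted state distribution that each agent sees.

Convergence theory for monotone games mostly concerns the first effect. When transitions ignore the aggregate, the monotonicity condition of Lasry and Lions (2007) makes mirror descent converge (Pérolat et al., 2022; Zhang et al., 2023a; Isobe et al., 2024). Dong et al. (2024) allow both effects, and assume only continuity and monotone costs. They state last-iterate rates of $O(T^{-1})$ with known costs and transitions, $O(T^{-1/4})$ with bandit feedback, and $O(T^{-1/5})$ in linear GMFG.

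Their proofs use Proposition 5.3 of Zhang et al. (2023a), which was proved for transitions that ignore the aggregate. One might hope that weak dependence is harmless, or that a different algorithm can handle it. This leads to the following question.

*How close to equilibrium can any algorithm be guaranteed to get when costs are monotone and transitions depend weakly on the aggregate?*

We answer it up to universal constants, in the metric of Dong et al., for finite spaces, $H\ge6$ and $\lambda\le\min\{1,1/\log|\mathcal A|\}$. The answer is governed by an index $\kappa(r)$ that multiplies the moduli of continuity of the transitions and the costs at scale $r$.

- **A lower bound for all learners.** If $\kappa(r)$ is large, no number of rounds guarantees error below a constant times $r^2$ (Theorem 5.1). The hard games have 80 states, two actions and a unique equilibrium. Everything in them is known except the graphon at one step.
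- **A matching upper bound.** If $\kappa(r)$ is small, full-information mirror descent has last-iterate error $O(r^2+H^3/(\lambda^2t))$, without knowing the moduli (Theorem 5.2).

In particular, none of the three rates above holds uniformly over the model in which it is stated. No other algorithm and no slower vanishing rate can replace them. For Lipschitz costs, the two theorems locate the threshold below which uniform convergence returns (Corollary 6.1).

## 2 Related Works

**Monotone mean field games.** Isobe et al. (2024) prove geometric convergence of regularized mirror descent for Lipschitz costs. Aydın et al. (2026) and Guillou et al. (2026) prove last-iterate rates without regularization. All three assume population-independent transitions, as does the monotone uniqueness theorem of Amini et al. (2026). Guillou et al. list the dependent case as future work. In continuous time, Lions' condition gives uniqueness for certain local congestion dynamics (see Achdou and Porretta, 2018).

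**Population-dependent transitions.** Contraction arguments allow such transitions when the regularization dominates the Lipschitz constants (Cui and Koeppl, 2021; Yardim et al., 2023). Corollary 6.1 allows $L\gg\lambda$. Zeng et al. (2025) prove convergence to a neighborhood under a herding condition, and Zhang et al. (2023b) give algorithms for unknown graphons. Yardim et al. (2024) prove PPAD-completeness without monotonicity. We know of no earlier matching bounds on the error attainable with monotone costs and dependent transitions.

**Techniques.** Hiding a fixed point at the end of a thin path goes back to Hirsch et al. (1989). It is classical that finitely many evaluations cannot locate a fixed point of a general Lipschitz map in the plane (see Sikorski, 2001). Lemma B.1 is a randomized version with a unique solution. Gaussian conditioning for adaptive matrix-vector products is standard (Simchowitz et al., 2018; Sun et al., 2019). Our upper bound uses the performance difference argument (Kakade and Langford, 2002) and the representation of mirror descent by averaged action values (Vieillard et al., 2020; Cen et al., 2022).

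Our contributions are the embedding of fixed-point problems into monotone games at the optimal scale, their concealment in a graphon, and the matching perturbation analysis.

## 3 Preliminary

Agents are indexed by $\alpha\in[0,1]$, with Lebesgue measure. They share finite sets $\mathcal S$ and $\mathcal A$, a horizon $H$ and an initial law $\mu_1$. At step $h$, a continuous symmetric graphon $W_h:[0,1]^2\to[0,1]$ determines the aggregate
$$z_h^\alpha=\int W_h(\alpha,\alpha')\mu_h^{\alpha'}\,d\alpha'\in\mathcal Z:=\{z\in\mathbb R_+^{\mathcal S}:\|z\|_1\le1\},$$
where $\mu_h^{\alpha'}$ is the state law of agent $\alpha'$. Agent $\alpha$ pays $c_h(s,a,z_h^\alpha)\in[0,1]$ and moves according to $P_h(\cdot\mid s,a,z_h^\alpha)$. We write $\rho_h^\alpha$ for its state-action law. Policy profiles are measurable in $\alpha$.

Throughout, $0<\lambda\le1$ and $\lambda\log|\mathcal A|\le1$. Given the aggregates, the regularized values of a policy are
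$$Q_h=c_h+P_hV_{h+1},\qquad V_h(s)=\langle\pi_h(\cdot\mid s),\,Q_h(s,\cdot)+\lambda\log\pi_h(\cdot\mid s)\rangle,\qquad V_{H+1}=0.$$
They lie in $[-H,H]$. The optimal policy is unique on the states it reaches. It has the Gibbs form $\lambda\log\pi_h=V_h-Q_h$, with $V_h=-\lambda\log\sum_ae^{-Q_h(\cdot,a)/\lambda}$.

**Definition 3.1 (Nash equilibrium).** A pair $(\pi^*,\mu^*)$ is an equilibrium if $\pi^*$ induces $\mu^*$ and almost every agent's policy is optimal against the aggregates of $\mu^*$. Uniqueness ignores null sets of agents and unreached states.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ such that $\omega(r)/r$ is nonincreasing. Constants are allowed, and we set $\omega(0)=0$. Every modulus satisfies
$$\omega(r)\min\{1,d/r\}\le\omega(d)\le\omega(r)\max\{1,d/r\}.\tag{1}$$

**Assumption 3.1 (Continuity).** Costs and transitions are continuous in $z$. For given moduli $\omega_c\le1$ and $\omega_P$,
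$$|c_h(s,a,z)-c_h(s,a,z')|\le\omega_c(\|z-z'\|_1),$$
$$\|P_h(\cdot\mid s,a,z)-P_h(\cdot\mid s,a,z')\|_1\le\omega_P(\|z-z'\|_1).$$

The choice $\omega_c\equiv1$ admits all continuous costs. On finite spaces, every regularized GMFG with continuous costs, transitions and graphons has an equilibrium (Zhang et al., 2023a, Theorem 4.4).

**Assumption 3.2 (Weak monotonicity).** For every $h$ and all state-action profiles $\rho,\tilde\rho$, with aggregates $z,\tilde z$,
$$\int\langle\rho^\alpha-\tilde\rho^\alpha,\ c_h(\cdot,\cdot,z^\alpha)-c_h(\cdot,\cdot,\tilde z^\alpha)\rangle\,d\alpha\ge0.$$

This is the condition used by Dong et al. For fixed $(H,\lambda,\omega_P,\omega_c)$, the games satisfying both assumptions form the *monotone class*.

**Definition 3.2 (Congestion class).** A game satisfying Assumption 3.1 is a congestion game if, at each step, one of the following holds:

- the cost does not depend on $z$;
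- $W_h\equiv1$ and $c_h(s,a,z)=c_h^0(s,a)+f_{h,s}(z(s))$, with each $f_{h,s}$ nondecreasing.

Congestion games satisfy Assumption 3.2.

## 4 Algorithm

**General learners.** A *$T$-round learner* knows the costs, the transitions and the initial law. In each round it chooses a policy profile and observes the induced aggregates $z_h^\alpha$ exactly, for all $\alpha$ and $h$. After $T$ rounds it outputs a profile $\hat\pi$. It may be centralized and randomized, and its computation is unrestricted.

Such a learner can compute every agent's action values and simulate every agent's trajectories. It therefore has at least the information available in each of the three settings of Dong et al.

**Mirror descent.** Our upper bound uses their full-information update with a different step size.

> **Algorithm 1.** Let $\pi_1$ be uniform, $\tau_t=2/(t+1)$ and $\eta_t=\tau_t/\lambda$. In round $t$, each agent plays $\pi_t^\alpha$ and observes its own aggregates. It computes the action values $Q_t^\alpha$ of its policy and sets
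> $$\pi_{t+1,h}^\alpha(\cdot\mid s)\propto\pi_{t,h}^\alpha(\cdot\mid s)^{1-\tau_t}\exp\big(-\eta_tQ_{t,h}^\alpha(s,\cdot)\big).$$

## 5 Convergence analysis

**Convergence metric.** Following Zhang et al. (2023a) and Dong et al., let
$$D(\pi)=\int\sum_{h=1}^H\mathbb E_{s\sim\mu_h^{*,\alpha}}\,D_{\rm KL}\big(\pi_h^{*,\alpha}(\cdot\mid s),\pi_h^\alpha(\cdot\mid s)\big)\,d\alpha.$$
For $r\in(0,1]$, put $m=\min\{r,H\omega_P(r)\}$ and
$$\kappa(r)=\frac{Hm}{\lambda r^2}\cdot\begin{cases}\max\{r,\omega_c(r)\}&\text{for the monotone class},\\ \max\{r,\omega_c(m)\}&\text{for the congestion class}.\end{cases}$$
Roughly, a change of size $r$ in the aggregate displaces mass $m$ over an episode. The index compares the resulting change in cost with the gain $\lambda r^2$ from regularization. Both theorems below hold for either class, with its own index.

**Lower bound with known costs and transitions.**

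**Theorem 5.1.** *Let $H\ge6$ and $\kappa(r)\ge10^6$. For every $T\ge1$ the class contains a family of games with 80 states, two actions and 1-Lipschitz graphons such that:*

1. *the games differ only in $W_3$, and each has a unique equilibrium;*
2. *every $T$-round learner satisfies $\Pr\big(D(\hat\pi)\ge r^2/400\big)\ge1/3$ on some game of the family.*

The proof has three parts. First, two groups of agents each make one binary decision, with log-odds $2rw_1$ and $2rw_2$. The weak transitions and the monotone costs are arranged so that the best response to $w$ is a prescribed map $G(w)$. This is where the size of $\kappa(r)$ is used.

Second, $G$ has a unique fixed point at the end of a thin random path. Locating it requires reading many entries of a table that describes $G$ locally.

Third, the table is stored on the diagonal of a matrix inside $W_3$, where the known transitions can look up the entries they need. The learner can also probe $W_3$ by playing heterogeneous policies. Gaussian off-diagonal entries ensure that $K$ such matrix-vector products can be simulated by reading only $K$ table entries.

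**Remark 5.1.** These games are linear GMFGs in the sense of Dong et al., with dimension $80H$. Take the features $H^{-1/2}(P_h(\cdot\mid s,a,z))_{h\le H}$, and let the $h$-th parameter matrix be $\sqrt H$ times the selection of the $h$-th block. So the bounds in their Theorems 5.1–5.3 cannot hold with constants that depend only on $|\mathcal S|$, $|\mathcal A|$, $H$, $\lambda$ and the dimension. Our lower bound says nothing against those rates when $\omega_P=0$.

**Upper bound with full information.**

**Theorem 5.2.** *Let $\kappa(r)\le10^{-3}$. For every game in the class, every equilibrium and every $t\ge1$, Algorithm 1 satisfies*
$$D(\pi_t)\le\frac{r^2}{9}+\frac{24H^3}{\lambda^2t}.$$

Since $\kappa$ is proportional to $1/\lambda$, the hypotheses of the two theorems are complementary up to a universal factor in $\lambda$.

For the proof, we apply the performance difference argument twice, along the equilibrium flow and along the current flow. The first-order effects of the change in transitions cancel. What remains is that change multiplied by a change in values or in flows.

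The change in values must be controlled at all states, including those the equilibrium never visits. We do this by showing that $\pi_t$ is exactly optimal for a perturbation of the equilibrium control problem. For congestion costs, the monotonicity term also absorbs large changes in cost. This replaces $\omega_c(r)$ by $\omega_c(m)$.

## 6 Examples

Define the *error floor* of a class by
$$\mathcal F=\inf_T\ \inf_{T\text{-round learners}}\ \sup_{\text{games}}\ \mathbb E\,D(\hat\pi),$$
where the supremum is over games in the class with a unique equilibrium. Theorem 5.1 gives $\mathcal F\ge r^2/1200$ when $\kappa(r)\ge10^6$. Theorem 5.2 gives $\mathcal F\le r^2/9$ when $\kappa(r)\le10^{-3}$.

**Corollary 6.1.** *Let $H\ge6$ and $0<\varrho:=\varepsilon H^2/\lambda\le10^{-3}$. All implied constants below are universal.*

1. *If $\omega_P\equiv\varepsilon$ and $\omega_c\equiv1$, then $\mathcal F=\Theta(\varrho)$ in both classes.*
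2. *Let $\omega_P(r)=\varepsilon r$ and $\omega_c(r)=\min\{1,Lr\}$, with $L\in[0,\infty]$. Put $L'=L$ for the monotone class and $L'=\varepsilon HL$ for the congestion class. If $\varrho L'\ge10^6$, then $\mathcal F=\Theta(\varrho^2)$. If $\varrho L'\le10^{-3}$, then $\mathcal F=0$, and Algorithm 1 has $D(\pi_t)\le24H^3/(\lambda^2t)$.*

*Proof.* In case 1, $\kappa(r)=\min\{H/(\lambda r),\varrho/r^2\}$. Take $r=10^{-6}\sqrt\varrho$ for the lower bound and $r=\sqrt{10^3\varrho}$ for the upper bound.

In case 2, $\kappa(r)=\varrho\max\{1,\min\{L',1/r\}\}$. If $\varrho L'\ge10^6$, take $r=10^{-6}\varrho$ and $r=10^3\varrho$. If $\varrho L'\le10^{-3}$, let $r\to0$ in Theorem 5.2. ∎

The case $L=\infty$ is that of merely continuous costs. There every positive $\varepsilon$ produces a floor, even for congestion costs.

## 7 Conclusion

When transitions depend on the aggregate, monotone costs determine the equilibrium only up to a scale set by two moduli of continuity. Full-information mirror descent reaches that scale. A learner that does not know the graphon cannot guarantee to pass it, apart from constant factors.

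The lower bound concerns the distance $D$ and does not bound exploitability. Its hard family depends on $T$. We have not optimized the constants or the transient term, and we have not shown that bandit feedback attains the floor.

## A Proof of Theorem 5.1

The proof uses the three lemmas of Appendix B. Set $K=160T$. Lemma B.1 provides a random bit $b$, a random map $f$ from a finite list $f^1,\dots,f^B$, and cells $C_1,\dots,C_J$. Let $d_j$ be the least index $\iota$ such that $f^\iota=f$ on $C_j$.

Lemma B.2 encodes the table $d$ in random matrices $Y$ and $X$, with constants $\delta_1,\delta_2$ and a good event $\mathcal E$. The family of games is indexed by the outcomes in $\mathcal E$. We choose small positive constants $\delta_3,\delta_4,\delta_5$ below, in this order. None depends on the outcome.

**Step 1: graphons.** Let $e_1,\dots,e_J,e_1',\dots,e_J':[0,1]\to[0,1]$ be translates of one tent function $e$, with disjoint supports. Set $W_2=W_4=(\alpha+\alpha')/2$ and
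$$W_3(\alpha,\alpha')=\tfrac12+\delta_3\sum_{i,j}X_{ij}\big(e_i'(\alpha)e_j(\alpha')+e_i'(\alpha')e_j(\alpha)\big).$$
All other graphons equal 1. On $\mathcal E$, for small $\delta_3$, the function $W_3$ is a 1-Lipschitz graphon. Moreover,
$$\langle e_j',W_3e_j\rangle=\tfrac12\Big(\int e\Big)^2+\delta_2\delta_3\Big(\int e^2\Big)^2Y_{jj}.\tag{2}$$

**Step 2: states and the decision.** A state is a tuple
$$(i,p,\sigma,k)\in\{1,2\}\times\{\pm1\}\times\{\pm1\}\times\{0,\dots,9\}.$$
We call its entries the group, memory, tag and marker. The law $\mu_1$ is uniform on the two states $(i,1,1,0)$. Actions are $\pm1$, and they matter only at step 1. There, action $a$ sets $p=a$ and draws a tag with mean $\varsigma a$, for a constant $\varsigma$ fixed in Step 5. Unspecified costs are zero, and unspecified coordinates do not change.

For $z\in\mathcal Z$, let $z[k]$ be the mass carrying marker $k$, and put
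$$x_i(z)=2\sum_{p,\sigma,k}p\,z(i,p,\sigma,k),\qquad w_i(z)=r^{-1}\operatorname{artanh}\big(\operatorname{clip}_{[-\tanh r,\tanh r]}x_i(z)\big).$$
Then $w(z)\in[-1,1]^2$. Since $\cosh^21<5/2$, the map $w$ is $(5/r)$-Lipschitz in $\ell_1$. Let $\Pi$ clip each coordinate to $[-\frac12,\frac12]$.

**Step 3: reading the table.** Color the cells with nine colors by their grid coordinates modulo 3, and let $k(j)$ be the color of $C_j$. Cells of one color are at positive distance from each other. So there are Lipschitz functions $\chi_j$ with values in $[0,1]$ that equal 1 on $C_j$ and vanish on the other cells of that color.

At steps 2 and 4, the transition kernel computes
$$\alpha(z)=\operatorname{clip}_{[0,1]}\big(2\|z\|_1-\tfrac12\big),\qquad y(z)=2\Pi w\big(z/\max\{\|z\|_1,\tfrac14\}\big).$$
The choice of $W_2$ and $W_4$ gives $\alpha(z_h^\alpha)=\alpha$ at these steps. Markers evolve as follows, with all remaining probability sent to marker 0.

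- At step 2, the marker becomes $k\ge1$ with probability $\delta_4\sum_{j:k(j)=k}\chi_j(y(z))\,e_j(\alpha(z))$.
- At step 3, it becomes $k\ge1$ with probability $\delta_4z[k]$, whatever its old value.
- At step 4, a marker $k\ge1$ is kept with probability $\delta_4\sum_{j:k(j)=k}\chi_j(y(z))\,e_j'(\alpha(z))$.

These probabilities are $\delta_4$ times bounded Lipschitz functions. As $\omega_P(r)>0$, inequality (1) shows that the kernels obey $\omega_P$ for small $\delta_4$.

Suppose almost all agents use one policy, with mean first action $x_i$ in group $i$. Let $w$ be the corresponding point and $y=2\Pi w$. Every agent computes this $y$ at steps 2 and 4. Hence
$$z_5[k(j)]=\delta_4^3\langle e_j',W_3e_j\rangle\qquad\text{whenever }y\in C_j.$$
On $\mathcal E$ we have $|Y_{jj}-d_j|\le1/4$. By (2), this mass lies in $I_{d_j}$, where $I_1,\dots,I_B$ are fixed disjoint closed intervals.

Take a Lipschitz partition of unity $(\vartheta_\iota)$ on $\mathbb R$ with $\vartheta_\iota=1$ on $I_\iota$. Let $\psi_j$ be the bilinear hat functions of the grid, which are supported in $C_j$ and sum to one. Define
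$$F(y,z)=\sum_{j,\iota}\psi_j(y)\,\vartheta_\iota(z[k(j)])\,f^\iota(y),\qquad G(z)=\Pi w(z)+\delta_5F(2\Pi w(z),z).$$
The map $G$ does not depend on the outcome. For small $\delta_5$, each $G_i$ takes values in $[-1,1]$ and is $(10/r)$-Lipschitz. Under a common policy,
$$G(z_5)=\Pi w+\delta_5f(2\Pi w).\tag{3}$$

**Step 4: the drift.** Let $n=\lfloor(H-4)/2\rfloor$, so that $H/7\le n\le H/2$. Let $q=m/(10H)$. At each of the steps $5,\dots,n+4$, the tag is redrawn with probability $q$, with mean $\Gamma(i,p,z)\in[-1,1]$. The last of these transitions also resets the marker to 0.

In each case below, $\Gamma$ is $(10/r)$-Lipschitz in $z$. So the kernels at $z$ and $z'$ differ in $\ell_1$ by at most
$$10q\min\{1,\|z-z'\|_1/r\}\le\omega_P(\|z-z'\|_1),$$
by (1). Also, $\Gamma$ depends on $z$ only through $w(z)$ and $G(z)$, which are constant during these steps. Put $\theta=1-(1-q)^n$. Then
$$m/75\le\theta\le m/20,\qquad n\theta\ge Hm/525.\tag{4}$$
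An agent in group $i$ that chose $a$ ends with mean tag $(1-\theta)\varsigma a+\theta\Gamma(i,a,z_5)$.

**Step 5: the costs.** Costs are charged at the $n$ steps $n+5,\dots,2n+4$. We choose them so that, under a common policy, the first action value in group $i$ is a constant minus $\lambda r\Lambda_ia$, where
$$\Lambda_i=G_i(z_5)\ \text{ if }|x_i|\le\tanh r,\qquad\operatorname{sign}(x_i)\Lambda_i\le1\ \text{ always}.\tag{5}$$
There are three cases, according to which term attains the maximum in $\kappa=\kappa(r)$.

*Case 1: the maximum is $r$, in either class.* Take $\varsigma=0$, $\Gamma=-pG_i(z)$, and cost $\frac12+\gamma\sigma$ with $\gamma=\lambda r/(n\theta)$. By (4), $\gamma\le525/\kappa\le\frac12$. The cost does not depend on $z$, so the game belongs to both classes. The action-dependent part of the value is $-n\gamma\theta G_ia$, so $\Lambda_i=G_i$.

*Case 2: the maximum is $\omega_c(m)$, in the congestion class.* Take
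$$\varsigma=\frac{\theta}{2r(1-\theta)}\le1,\qquad\Gamma=-\frac12\Big(\frac{\tanh(rw_i(z))}{r}+G_i(z)\Big),\qquad\gamma=\frac{2\lambda r^2}{n\theta}.$$
The last drift transition also resets the memory to 1. The cost at state $s$ is
$$\tfrac12+\gamma\operatorname{clip}_{[-1,1]}\big(8(z(s)-\tfrac14)/\theta\big),$$
which is nondecreasing in $z(s)$. By (4), $\gamma\le1050\,\omega_c(m)/\kappa\le\omega_c(m)/600$. The cost changes by at most $600\gamma\min\{1,\|z-z'\|_1/m\}$ between $z$ and $z'$. It therefore lies in $[0,1]$ and obeys $\omega_c$, by (1).

Group $i$ has mean tag $\bar\sigma_i=\theta x_i/(2r)+\theta\Gamma$, and the state $(i,1,\sigma,0)$ has mass $(1+\sigma\bar\sigma_i)/4$. Action $a$ contributes $\theta a/(2r)$ to the agent's own mean tag. Thus $\Lambda_i=-\operatorname{clip}_{[-1,1]}(2\bar\sigma_i/\theta)$. If $|x_i|\le\tanh r$, then $x_i=\tanh(rw_i)$ and $\bar\sigma_i=-\theta G_i/2$. This proves (5).

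*Case 3: the maximum is $\omega_c(r)$, in the monotone class.* Take $\varsigma=0$, $\Gamma=G_i(z)$ and $\gamma=2\lambda r^2/(n\theta)$. With $\Phi$ from Lemma B.3, the cost is
$$\tfrac12+\gamma\big\langle(p,\sigma),\Phi(u_i(z))\big\rangle,\qquad u_i(z)=r^{-1}\sum_{p,\sigma,k}(p,\sigma)\,z(i,p,\sigma,k)\in\mathbb R^2.$$
The expression in Assumption 3.2 equals
$$\gamma r\sum_i\big\langle u_i(z)-u_i(\tilde z),\,\Phi(u_i(z))-\Phi(u_i(\tilde z))\big\rangle\ge0.$$
The cost is within $8\sqrt2\gamma$ of $\frac12$, and it changes by at most $23\gamma\min\{1,\|z-z'\|_1/r\}$. By (4), $\gamma\le1050\,\omega_c(r)/\kappa\le\omega_c(r)/23$. So the cost lies in $[0,1]$ and obeys $\omega_c$.

Along the flow, $u_i=(x_i,\theta G_i)/(2r)$ and $\Lambda_i=-(2r/\theta)\Phi_1(u_i)$. If $|x_i|\le\tanh r$, then $|u_i|\le1$. Both parts of (5) now follow from Lemma B.3.

**Step 6: the equilibrium is unique.** Against any flow, an agent's action values depend on neither its label nor its marker. So in an equilibrium almost all agents use the same policy, which is uniform after step 1. Equilibria therefore correspond exactly to solutions of $x_i=\tanh(r\Lambda_i)$, $i=1,2$.

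The second part of (5) forces $|x_i|\le\tanh r$. By the first part and (3), the equilibrium condition becomes
$$w-\Pi w=\delta_5f(2\Pi w),\qquad x_i=\tanh(rw_i).$$
This is a normal map equation (Robinson, 1992). Coordinate $i$ of the left side is positive only if $2(\Pi w)_i=1$, and negative only if $2(\Pi w)_i=-1$. So $2\Pi w$ must be the unique solution $y^\circ$ of Lemma B.1. Since $f(y^\circ)=0$, the equation holds exactly when $w=y^\circ/2$.

The equilibrium is thus unique, and $x_1^*=\tanh(r(b+\ell)/4)$. Since $\tanh'\ge2/5$ on $[-1,1]$, the two possible values of $x_1^*$ differ by at least $r/5$.

**Step 7: reduction.** Let $\hat x_1$ be the mean first action of group 1 under $\hat\pi$, averaged over agents. Pinsker's and Jensen's inequalities give $D(\hat\pi)\ge(\hat x_1-x_1^*)^2/4$. So if $D(\hat\pi)<r^2/400$, the nearer candidate for $x_1^*$ identifies $b$.

Now consider a round with an arbitrary profile. The laws $\mu_3^\alpha$ are known functions of that profile. For each state $s$, the function $\alpha\mapsto z_3^\alpha(s)$ is determined by $Xv$ and $X^\top u$, where
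$$v_j=\int e_j(\alpha)\mu_3^\alpha(s)\,d\alpha,\qquad u_j=\int e_j'(\alpha)\mu_3^\alpha(s)\,d\alpha.$$
All later aggregates are known functions of these. So $T$ rounds can be run with $160T=K$ products. If the products ever yield an invalid aggregate, we stop and guess arbitrarily. This does not happen on $\mathcal E$.

Suppose a learner had $\Pr(D(\hat\pi)<r^2/400)>2/3$ on every game of the family. Then $K$ products would identify $b$ with probability at least $0.99\cdot\frac23=0.66$. By Lemma B.2, reading $K$ entries of $d$ would succeed with probability at least $0.65$. Each entry is determined by the restriction of $f$ to one cell, so this contradicts Lemma B.1. ∎

## B Auxiliary lemmas for the lower bound

Call $y\in[-1,1]^2$ a *solution* for $f$ if, for each $i$, $f_i(y)>0$ implies $y_i=1$ and $f_i(y)<0$ implies $y_i=-1$. For $1/\ell\in\mathbb N$, the *cells* are the sets $\{y\in[-1,1]^2:\|y-p\|_\infty\le\ell\}$ with centers $p\in(\ell\mathbb Z)^2\cap[-1,1]^2$.

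**Lemma B.1 (A hidden path).** *For every $K\ge1$ there are a mesh $\ell$ and a random pair $(b,f)$ with the following properties. The bit $b$ is uniform on $\{\pm1\}$, and $f$ ranges over finitely many Lipschitz maps of $[-1,1]^2$ to itself.*

1. *The map $f$ has exactly one solution $y^\circ$. It satisfies $f(y^\circ)=0$ and $y_1^\circ=(b+\ell)/2$.*
2. *A randomized algorithm that adaptively reads $f$ on $K$ cells guesses $b$ with probability at most $0.55$.*

*Proof.* Let $1/\ell=20K(16K+9)$. Put $s_t=-1+t/(4K)$ for $0\le t\le2K$, and $s_{2K+1}=1$. Let $g$ interpolate linearly between the values $g(s_t)=g_t$. Here $g_0=-1$, and the other $g_t$ are uniform on $\{-\ell,-2\ell,\dots,-1\}$, independently of each other and of $b$. Define
$$v=\frac{y_2-g(y_1)}\ell,\qquad\varphi=\Big(1-|v|-\frac{(y_1-b/2)_+}\ell\Big)_+,$$
$$f=\big(-1+\min\{1,2\varphi\}(1+v),\ \ 2\varphi-1\big).$$
Where $\varphi=0$, we have $f=(-1,-1)$. Where $\varphi>0$, we have $|v|<1$. So $f$ maps into the square.

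*Part 1.* The function $\varphi$ vanishes on the edges $y_1=1$ and $y_2=1$. Hence both coordinates of $f$ are nonpositive at a solution.

Suppose $f_2<0$. Then $y_2=-1$, so $v\le0$ and $f_1\le-1+2\varphi<0$. This forces $y=(-1,-1)$, where $\varphi=1$, a contradiction.

Thus $\varphi=\frac12$ and $f_1=v\le0$. If $v<0$, then $y_1=-1$, but $v\ge0$ on that edge. So $v=0$, which gives $y_1=(b+\ell)/2$ and $y_2=g(y_1)$. This point is a zero of $f$.

*Part 2.* Run the algorithm against a modified oracle. It answers the $t$-th read truthfully if the cell meets $\{y_1\le s_{2t-1}\}$, and otherwise reports the constant $(-1,-1)$.

A cell of the first kind lies in $\{y_1\le s_{2t}\}$, and $s_{2t}\le-\frac12$. So its answer depends only on $g_1,\dots,g_{2t}$. Consequently the modified run is independent of $b$, and its $t$-th cell is independent of $(g_u)_{u\ge2t-1}$.

Since $g$ is $4K$-Lipschitz, an answer of the second kind is wrong only if the center $p$ satisfies $|p_2-g(p_1)|\le(4K+2)\ell$. Here $g(p_1)$ is a convex combination of two knot values that are independent of $p$. One has weight at least $\frac12$. Conditioning on the other bounds the probability of a wrong answer by $(16K+9)\ell$.

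So the true and modified runs agree with probability at least $0.95$. The modified run guesses $b$ with probability $\frac12$. ∎

**Lemma B.2 (Masking a diagonal).** *For all $J,B,K$ there are $\delta_1,\delta_2>0$ with the following properties. For $d\in\{1,\dots,B\}^J$, let $Y=\operatorname{diag}(d)+\delta_1Z$, where $Z$ has independent standard Gaussian entries. Let $X$ be $Y$ with its diagonal multiplied by $\delta_2$.*

1. *The event $\mathcal E=\{\max_{i,j}|\delta_1Z_{ij}|\le\frac14\}$ has probability at least $0.99$. On it, all $|X_{ij}|\le1$.*
2. *Every randomized algorithm making $K$ adaptive products $Xv$ or $X^\top u$ can be simulated by one that adaptively reads at most $K$ entries of $d$. For every $d$, the two output laws are within $0.01$ in total variation.*

*Proof.* Fix $\delta_1$ small enough for Part 1, and require $\delta_2\le1/(B+1)$. Choose $\epsilon>0$ with $\sqrt K JB\epsilon/\delta_1\le0.01$.

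Equip matrices with the Frobenius inner product, and let $\Sigma$ multiply the diagonal by $\delta_2$. For a linear space $\mathcal O$ of matrices, call an index $j$ *exposed* if the projection of the matrix unit $E_{jj}$ onto $\Sigma\mathcal O$ has norm greater than $\epsilon$.

*Claim.* For small $\delta_2$, every space $\mathcal O$ whose members all have rank at most $K$ exposes at most $K$ indices.

If not, take counterexamples with $\delta_2\to0$. Along a subsequence, the same $K+1$ indices are exposed, and $\Sigma\mathcal O$ converges in a Grassmannian to a space $\mathcal V$. Each of the $K+1$ corresponding diagonal entries is a nonzero functional on $\mathcal V$. So some $M\in\mathcal V$ has $K+1$ nonzero diagonal entries.

Write $M=\lim\Sigma A$ with $A\in\mathcal O$. The matrix $\delta_2A$ has the same diagonal as $\Sigma A$, and its off-diagonal entries tend to zero. Thus matrices of rank at most $K$ converge to the diagonal part of $M$, which has rank at least $K+1$. This is impossible, and the claim follows.

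Fix such a $\delta_2$. After $t$ products, let $\mathcal O_t$ be spanned by the matrices $av^\top$ and $ua^\top$, where $v,u$ are the queried vectors and $a$ is arbitrary. Its members have rank at most $t$. The answers are equivalent to the projection of $Y$ onto $\mathcal V_t=\Sigma\mathcal O_t$.

Given the past and $d$, the new component in $\mathcal V_t\ominus\mathcal V_{t-1}$ is Gaussian with covariance $\delta_1^2I$. Its mean is the projection of $\operatorname{diag}(d)$.

The simulator reads $d_j$ at all indices exposed by $\mathcal O_t$. It then samples this component with the other entries of $d$ replaced by zero. Exposed sets increase with $t$, so it reads at most $K$ entries in total. Each conditional mean changes by at most $JB\epsilon$. By the chain rule, the KL divergence between the two transcripts is at most $K(JB\epsilon/\delta_1)^2/2$. Pinsker's inequality finishes the proof. ∎

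**Lemma B.3 (A bounded monotone rotation).** *There is a monotone 4-Lipschitz map $\Phi:\mathbb R^2\to\mathbb R^2$ with $|\Phi|\le8$, in the Euclidean norm, such that*
$$\Phi_1(u)=-u_2\ \text{ for }|u|\le1,\qquad\operatorname{sign}(u_1)\Phi_1(u)\ge-|u_2|\ \text{ for all }u.$$

*Proof.* Let $\phi(s)=\operatorname{clip}_{[0,1]}(2-s/2)$ and $\psi(s)=2\operatorname{clip}_{[0,3]}(s-1)$. Set
$$\Phi(u)=\phi(|u|)\,(-u_2,u_1)+\psi(|u|)\,u/|u|,\qquad\Phi(0)=0.$$
The bound on $|\Phi|$ and the two properties of $\Phi_1$ are immediate. At radius $s\notin\{1,2,4\}$, the Jacobian in the radial and tangential frame is
$$\begin{pmatrix}\psi'&-\phi\\ \phi+s\phi'&\psi/s\end{pmatrix}.$$
Its entries are at most 2 in absolute value, so its norm is at most 4.

For $2<s<4$, its symmetric part has diagonal entries at least 1 and off-diagonal entries of size $s/4\le1$. At other radii, the symmetric part is diagonal and nonnegative. So it is always positive semidefinite. Integrating along segments gives monotonicity and the Lipschitz bound. ∎

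## C Proof of Theorem 5.2

Fix an equilibrium, and take $\pi^*$ in Gibbs form at all states. This changes neither its flow nor $D$. Stars denote equilibrium quantities, and the subscript $t$ denotes quantities under $\pi_t$ and its induced flow. Write $\Delta c=c_t-c^*$, and likewise $\Delta P,\Delta Q,\Delta V$. We suppress $\alpha$, and all integrals are over $\alpha$.

Put $D_t=D(\pi_t)$, $N=H^3/\lambda^2$, $\beta_t=\tau_tN$ and $\kappa_0=10^{-3}$. The hypothesis gives
$$\frac{Hm}{\lambda r}\le\kappa_0,\qquad\frac mr\le\kappa_0,\qquad m=H\omega_P(r).\tag{6}$$
For a sequence $A_t$, define $\bar A_1=0$ and $\bar A_{t+1}=(1-\tau_t)\bar A_t+\tau_tA_t$. Since $\tau_1=1$, $\bar A_t$ is a weighted average for $t\ge2$.

**Step 1: one update.** Let $U_t=-\lambda\log\sum_a e^{-\bar Q_t/\lambda}$. The update rule gives $\lambda\log\pi_t=U_t-\bar Q_t$. At every step and state,
$$U_{t+1}-U_t=-\lambda\log\mathbb E_{\pi_t}e^{-\tau_t(Q_t-\bar Q_t)/\lambda},\qquad\mathbb E_{\pi_t}(Q_t-\bar Q_t)=V_t-U_t.$$
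The variable $Q_t-\bar Q_t$ has range at most $4H$. Jensen's inequality, Hoeffding's lemma and this range bound give
$$U_{t+1}=(1-\tau_t)U_t+\tau_t(V_t-\xi_t),\qquad0\le\xi_t\le\min\{2\tau_tH^2/\lambda,\,4H\}\le3\sqrt{\beta_t}.\tag{7}$$
Hence $\lambda\log\pi_{t+1}=(1-\tau_t)\lambda\log\pi_t+\tau_t(V_t-Q_t-\xi_t)$. Using $\lambda\log\pi^*=V^*-Q^*$, we obtain
$$D_{t+1}\le(1-\tau_t)D_t+\tau_t\Big(\frac{\mathcal G_t}{\lambda}+2\beta_t\Big),\qquad\mathcal G_t=\int\sum_h\langle\rho_h^*,\Delta Q_h-\Delta V_h\rangle.\tag{8}$$

**Step 2: cancellation.** There are two ways to expand $\Delta Q_h$:
$$\Delta Q_h=\Delta c_h+\Delta P_hV_{t,h+1}+P_h^*\Delta V_{h+1}=\Delta c_h+\Delta P_hV_{h+1}^*+P_{t,h}\Delta V_{h+1}.$$
Telescoping the first along $\rho^*$ and the second along $\rho_t$ gives
$$\sum_h\langle\rho_h^*,\Delta Q_h-\Delta V_h\rangle=\sum_h\langle\rho_h^*,\Delta c_h+\Delta P_hV_{t,h+1}\rangle-\langle\mu_1,\Delta V_1\rangle,$$
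$$\sum_h\langle\rho_{t,h},\Delta Q_h-\Delta V_h\rangle=\sum_h\langle\rho_{t,h},\Delta c_h+\Delta P_hV_{h+1}^*\rangle-\langle\mu_1,\Delta V_1\rangle.$$
The second line is nonpositive, because $\langle\pi_t,\Delta Q-\Delta V\rangle=-\lambda D_{\rm KL}(\pi_t,\pi^*)$ at every state.

Let $M_{t,h}=\int\langle\rho_{t,h}-\rho_h^*,\Delta c_h\rangle\ge0$ and $M_t=\sum_hM_{t,h}$. Subtracting the two lines yields
$$\mathcal G_t\le-M_t+\int\sum_h\Big(\langle\rho_h^*,\Delta P_h\Delta V_{h+1}\rangle+\langle\rho_h^*-\rho_{t,h},\Delta P_hV_{h+1}^*\rangle\Big).\tag{9}$$

**Step 3: flows.** Let $d_t=\max_h\int\|\rho_{t,h}-\rho_h^*\|_1$ and $R_t=\max\{r,d_t\}$. Since $0\le W_h\le1$, every aggregate is within $d_t$ of its equilibrium value. By (1) and (6),
$$\|\Delta P_h(\cdot\mid s,a)\|_1\le\frac{mR_t}{Hr}.\tag{10}$$

Compare the trajectory laws generated by $(\pi^*,P^*)$, $(\pi_t,P^*)$ and $(\pi_t,P_t)$. The KL divergence between the first two integrates to $D_t$. The last two differ by at most $mR_t/r$ in $\ell_1$. Pinsker's and Jensen's inequalities give $d_t\le\sqrt{2D_t}+\kappa_0R_t$. Therefore
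$$R_t^2\le r^2+3D_t.\tag{11}$$

**Step 4: values at all states.** Define
$$\zeta_{t,h}=\Delta c_h+\Delta P_hV_{t,h+1},\qquad E_t=\sum_h\sup_\alpha\|\zeta_{t,h}\|_\infty+3H\sqrt{\beta_t}.$$
Then $Q_{t,h}=c_h^*+\zeta_{t,h}+P_h^*V_{t,h+1}$. So $V_t$ is the value of $\pi_t$ for costs $c^*+\zeta_t$ and transitions $P^*$.

By (7), $U_t=\bar V_t-\bar\xi_t$. Averaging the preceding identity gives, for $t\ge2$,
$$\bar Q_{t,h}=c_h^*+\big(\bar\zeta_{t,h}+P_h^*\bar\xi_{t,h+1}\big)+P_h^*U_{t,h+1}.$$
This is an optimal regularized Bellman equation. It shows that $\pi_t$ is optimal, with value $U_t$, when the bracketed term is added to $c^*$. The sup norms of these added terms sum over $h$ to at most $\bar E_t$.

A change of costs moves the value of any policy, and hence the optimal value, by at most the sum of its sup norms. Thus $\|U_t-V^*\|_\infty\le\bar E_t$ and $\|V_t-U_t\|_\infty\le E_t+\bar E_t$.

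Set $u_t=mE_t/(\lambda r)$. Combining these bounds with (6), (9) and (10), we get for $t\ge2$
$$\frac{\mathcal G_t}\lambda\le-\frac{M_t}\lambda+R_t(u_t+2\bar u_t)+\kappa_0R_t^2.\tag{12}$$

**Step 5: the change in costs.** Let $\gamma_{t,h}=\sup_\alpha\|\Delta c_h\|_\infty$. We claim that in either class
$$\frac m{\lambda r}\sum_h\gamma_{t,h}\le\kappa_0R_t+\sqrt{\kappa_0M_t/\lambda}.\tag{13}$$
This is trivial if $m=0$. In the monotone class it follows from $\gamma_{t,h}\le\omega_c(r)R_t/r$ and $\kappa(r)\le\kappa_0$.

In the congestion class, take a step with $\gamma_{t,h}>0$ and a state $s$ that attains it. Put $\Delta z=z_{t,h}(s)-z_h^*(s)$. Every state contributes nonnegatively to $M_{t,h}$, so $M_{t,h}\ge|\Delta z|\gamma_{t,h}$.

If $|\Delta z|\le m$, then $\gamma_{t,h}\le\omega_c(m)$. Otherwise (1) gives $\gamma_{t,h}\le\omega_c(m)|\Delta z|/m$, and hence $\gamma_{t,h}^2\le\omega_c(m)M_{t,h}/m$. By Cauchy–Schwarz,
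$$\sum_h\gamma_{t,h}\le H\omega_c(m)+\sqrt{H\omega_c(m)M_t/m}.$$
Since $Hm\,\omega_c(m)\le\kappa_0\lambda r^2$, this proves (13).

By (10), the terms $\Delta P_hV_{t,h+1}$ contribute at most $HmR_t/r$ to $E_t$. With (6) and (13),
$$u_t\le2\kappa_0R_t+\sqrt{\kappa_0M_t/\lambda}+3\kappa_0\sqrt{\beta_t}.$$
Consequently
$$200u_t^2\le0.0024R_t^2+0.6M_t/\lambda+\beta_t.\tag{14}$$

**Step 6: the recursion.** Let $\mathcal L_t=D_t+100\bar u_t^2$. Convexity gives $\bar u_{t+1}^2\le(1-\tau_t)\bar u_t^2+\tau_tu_t^2$. Also,
$$R_tu_t\le R_t^2/400+100u_t^2,\qquad2R_t\bar u_t\le R_t^2/25+25\bar u_t^2.$$
Combining these with (8), (12), (14) and then (11), we have for $t\ge2$
$$\mathcal L_{t+1}\le(1-\tau_t)\mathcal L_t+\tau_t\Big(\frac{R_t^2}{12}+25\bar u_t^2+3\beta_t\Big)\le\Big(1-\frac{3\tau_t}4\Big)\mathcal L_t+\frac{\tau_tr^2}{12}+3\tau_t^2N.$$

For the base case, $-\lambda\log\pi_t\le2H+\lambda\log|\mathcal A|\le3H$, so $D_1,D_2\le3N$. Moreover $E_1\le3H^2+3H\sqrt N$, so $\bar u_2=u_1\le6\kappa_0\sqrt N$. Hence $\mathcal L_2\le4N$. Finally,
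$$\Big(1-\frac3{2(t+1)}\Big)\frac{24}t+\frac{12}{(t+1)^2}\le\frac{24}{t+1}.$$
Induction gives $D_t\le\mathcal L_t\le r^2/9+24N/t$ for all $t\ge2$. The case $t=1$ follows from $D_1\le3N$. ∎
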